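# From Gain to Accuracy: Near-Optimal Scaling Laws for Gradient-Trained Sine Neural Fields with One Wide Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory ties the size of a neural field to the number of samples. Approximation theory ties it to the signal, but ignores training. This paper connects the two. Consider a sine network of any fixed depth in fixed input dimension $d$. Its last hidden layer is wide and is initialized with a large gain, and its other hidden layers have fixed widths of at least $2d+1$. We prove that full-batch or mini-batch gradient descent on all $P$ parameters, with one small learning rate and polynomially many steps, reaches root mean square training error $\widetilde O(P^{-s/d})$ on any $C^s$ signal with high probability. This holds for every integer $s\ge1$ and any number of samples. The exponent is optimal among fixed-depth networks with polynomially bounded weights. For sinc, Gaussian and real Gabor activations we obtain the exponent $s/(d+1)$. We also prove that without the gain, the same training cannot achieve any power law.

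## 1. Introduction

A neural field stores an image, a shape or a physical quantity in the weights of a coordinate network [16]. Its designer has to decide how many parameters are needed for training to reproduce the signal. Saratchandran, Ramasinghe and Lucey [15] studied this question for sine, sinc, Gaussian and wavelet activations, and related the answer to the initialization. For $N$ samples, they give a sufficient last hidden width of order $N^{3/2}$ for shallow networks and $N^{5/2}$ for deep ones. A smaller output variance lowers these to $N$ and $N^2$. They leave mini-batch training open.

For a neural field, however, $N$ only measures how finely the signal was sampled. In the experiments of [15], a fixed PSNR is reached with fewer parameters than samples. One would like a law relating the number of parameters to the *accuracy that training delivers*.

The usual proofs do not provide such a law. They rely on the least eigenvalue of a kernel matrix, which degenerates as the samples become dense. Alternatively they compare the network with its linearization, and the error of that comparison does not improve with the smoothness of the signal.

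We give an argument that needs neither step. It only asks that the hidden layers remain able to represent the signal and the initial output. Our networks have fixed depth, a wide last hidden layer whose initial weights and biases have standard deviation $\sigma$ (the *gain*), and other hidden widths fixed and at least $2d+1$. All layers are trained with one polynomially small learning rate and any batch size. Our contributions are:

1. With a suitable gain, sine fields with $P$ parameters reach training error $\widetilde O(P^{-s/d})$ on $C^s$ signals, for every integer $s\ge1$. This matches the lower bound for polynomially bounded weights up to logarithms. The other three activations reach $\widetilde O(P^{-s/(d+1)})$.
2. Shallow sine fields of width $\operatorname{polylog}(1/\varepsilon)$ reach error $\varepsilon$ on signals whose spectrum decays exponentially. At every depth, sine fields with $\widetilde O(N)$ parameters fit arbitrary bounded labels exactly, if the inputs are polynomially separated and the gain resolves them.
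3. The gain is necessary. In polynomial time, the worst-case error on $C^s$ under the uniform measure is at least $\sigma^{-s}$ up to logarithms.

## 2. Related Work

Global convergence at widths polynomial in $N$ was proved in [5], and the widths were reduced in [12, 14, 15]. Bombari et al. [4] need only $\widetilde O(N)$ parameters, for high-dimensional random data and a mirrored initialization with amplified output weights. These results concern interpolation, so their sizes grow with $N$.

Gentile and Welper [7] and Welper [17] prove approximation rates for gradient-trained networks. Their rates are below those of approximation theory, and only some of the layers are trained. Kohler and Krzyżak [10] and Zhou et al. [19] obtain statistical rates for trained deep networks that are much larger than approximation requires. High-order rates are known when the hidden parameters are sampled and then frozen [3, 6]. To our knowledge, the optimal exponent in the number of parameters has not previously been reached at every order of smoothness with all layers trained.

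Several ingredients below have precedents. Enlarged initial weights are used for sine fields in [16, 18]. Tracking the distance to a reference predictor is standard, see for example [9]. Logarithmic path-length bounds are known for quadratic objectives [8]. Our sampling step follows the leverage-function approach to random features [2, 3], and our embedding lemma is an instance of the finite witness argument [1]. The new step is to make the path length and the accumulated loss bound each other while the features move.

## 3. Notation

Inputs lie in $\mathcal X=[-1,1]^d$. A network of depth $L\ge2$ has layers $F_0(x)=x$ and $F_l=\phi(F_{l-1}W_l+b_l)$ of widths $n_0=d,n_1,\dots,n_{L-1}=m$, followed by a linear scalar output. Let $U$ collect the parameters of the first $L-2$ layers. Put $q=n_{L-2}+1$ and $h_U(x)=(F_{L-2}(x),1)\in\mathbb R^q$. With $V=(v_1,\dots,v_m)$ and $\theta=(U,V,a)$, the network is
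$$f_\theta(x)=a_0+\sum_{j=1}^m a_j\,\phi\big(v_j\cdot h_U(x)\big)=:(\Phi_\theta a)(x).$$
Only $m$ grows, so the number of parameters is $P=\Theta(m)$. Euclidean norms are written $|\cdot|$.

**Activations.** A real nonconstant $\phi$ is *admissible* if
$$\phi(z)=\int e^{i\tau z}\,d\mu(\tau),\qquad \int e^{c_0|\tau|}\,d|\mu|(\tau)<\infty$$
for a complex measure $\mu$ and some $c_0>0$. Such a $\phi$ is analytic and has bounded derivatives of all orders. We set $\kappa=0$ if $\mu$ has finite support, as for $\sin(\omega z)$. Otherwise $\kappa=1$, as for sinc, the Gaussian and the real Gabor wavelet. Frequency hyperparameters are fixed.

**Data.** The inputs follow an arbitrary probability measure $\nu$ on $\mathcal X$, such as the empirical measure of $N$ samples or the uniform measure. We write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$. The loss is $\mathcal L(\theta)=\frac12\|f_\theta-y\|_\nu^2$.

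Let $\mathcal N(\sigma)$ be the least number of balls of radius $1/\sigma$ that cover the support of $\nu$. It is $O(\sigma^d)$, and at most $N$ for $N$ samples. Let $\mathcal S_s$ be the set of functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,s$ are continuous and bounded by $1$.

**Training.** We iterate $\theta^{k+1}=\theta^k-\eta G^k$. Here $G^k$ is either $\nabla\mathcal L(\theta^k)$ or the gradient of the loss on a fresh mini-batch from $\nu$, of any size. For a multiple $T$ of $\eta$, the network after $T/\eta$ steps is $f_T$.

The abbreviation "w.h.p." means with probability tending to $1$ as $m\to\infty$, uniformly over the data and hyperparameters allowed by the statement. The notation $\widetilde O$ hides powers of $\log m$.

## 4. Scaling Laws for Trained Fields

We state the results here and prove them in the supplementary material.

**Definition 4.1.** The *initialization with gain $\sigma$* draws independently
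$$U^0\sim\text{any fixed density},\qquad v_j^0\sim\mathsf N(0,\sigma^2I_q),\qquad a_j^0\sim\mathsf N(0,\alpha^2)\quad(1\le j\le m),$$
where $0\le\alpha^2\le2/m$, and sets $a_0^0=0$.

The output variance may thus be that of LeCun, Xavier or Kaiming, or the reduced variance of [15].

### 4.1 An accuracy law for shallow networks

**Theorem 4.2.** *Let $L=2$, let $\phi$ be admissible, and fix integers $s,K\ge1$. There is a constant $C_1$ with the following property. Let $y\in\mathcal S_s$ and initialize with gain $\sigma$, where*
$$\sigma\ge\log^2m,\qquad m\ge\sigma^\kappa\,\mathcal N(\sigma)\log^{4q+62}m.\tag{4.1}$$
*If $\eta\le m^{-C_1}$ and $\sigma^{2s}\le T\le m^K$, then w.h.p.*
$$\|f_T-y\|_\nu\le\sigma^{-s}\log^{2s+1}m.\tag{4.2}$$

For sine, (4.1) asks for polylogarithmically many neurons per occupied cell of size $1/\sigma$. The number of samples within a cell plays no role. Smoother signals need far fewer neurons.

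**Theorem 4.3.** *Let $L=2$ and $\phi(z)=\sin(\omega z)$. Fix a real signal $y(x)=\int e^{i\xi\cdot x}d\varsigma(\xi)$ with $\int e^{c|\xi|}d|\varsigma|<\infty$ for some $c>0$. There is a constant $C_1$ such that, if the network is initialized with gain $\sigma=\log^2(1/\varepsilon)$ and*
$$\log^{C_1}(1/\varepsilon)\le m\le1/\varepsilon,\qquad\eta\le\varepsilon^{C_1},\qquad\varepsilon^{-2}\le T\le\varepsilon^{-3},$$
*then $\|f_T-y\|_\nu\le\varepsilon$ with probability tending to $1$ as $\varepsilon\to0$, uniformly in $\nu$.*

### 4.2 An accuracy law for deep networks

The following is our main result.

**Theorem 4.4.** *Theorem 4.2 holds at every fixed depth $L\ge2$, provided the fixed widths $n_1,\dots,n_{L-2}$ are at least $2d+1$. In particular, take*
$$\sigma=\big(m/\log^{4q+63}m\big)^{1/(d+\kappa)},\tag{4.3}$$
*with $\eta$ and $T$ as in Theorem 4.2. Then for every $\nu$ and every $y\in\mathcal S_s$, w.h.p.*
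$$\|f_T-y\|_\nu=\widetilde O\big(P^{-s/(d+\kappa)}\big).$$

The gain (4.3) does not depend on $s$, $y$ or $\nu$.

**Remark 4.5.** The exponent $s/d$ obtained for sine is optimal, by the classical entropy argument [11]. For uniform $\nu$, the class $\mathcal S_s$ contains $\exp(c\varepsilon^{-d/s})$ functions at mutual distance at least $5\varepsilon$. The networks of a fixed-depth architecture with admissible activation and $P$ parameters bounded by $P^K$ are covered by $(P^C/\varepsilon)^P$ balls of radius $\varepsilon$. If they approximate all of $\mathcal S_s$ within $\varepsilon$, then $\varepsilon^{-d/s}=O(P\log(P/\varepsilon))$. Hence $\varepsilon=\Omega((P\log P)^{-s/d})$, however the weights are chosen.

When the gain separates the samples, no smoothness is needed and the loss tends to zero.

**Theorem 4.6.** *Let $\phi(z)=\sin(\omega z)$, let the depth and lower widths be as in Theorem 4.4, and fix $K\geq 1$. There is a constant $C_1$ with the following property. Let $\nu$ be the empirical measure of $N\ge2$ points with labels in $[-1,1]$. Initialize with gain $\sigma\le m^K$, and suppose that*
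$$\min_{i\ne j}|x_i-x_j|\ge\frac{\log^4m}{\sigma},\qquad m\ge N\log^{4q+62}m,\qquad\eta\le m^{-C_1}.$$
*Then w.h.p. the iterates converge to a point of zero loss, and the loss decays geometrically.*

**Remark 4.7.** For polynomially separated inputs, this uses $\widetilde O(N)$ parameters in total. By Sard's theorem, at least $N$ are needed to fit all labels. The deep laws of [15] ask for width $N^{5/2}$ or $N^2$, under initializations that have no gain.

### 4.3 Examining the proof method

We explain the idea for gradient flow. Write $r=f_\theta-y$, so that $\nabla_a\mathcal L=\Phi_\theta^*r$. Since the network is linear in $a$,
$$\frac{d}{dt}\,\frac12|a-a^0|^2=-\|r\|_\nu^2-\langle r,\,y-\Phi_\theta a^0\rangle_\nu .$$
Suppose that at each $\theta$ near $\theta^0$, the function $y-\Phi_\theta a^0$ is a combination of the current features with coefficient norm at most $A$. The coefficients may depend on $\theta$ in any way. The last term is then at most $A|\dot\theta|$ in size. With $\ell=\int_0^T|\dot\theta|\,dt$, integration gives
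$$\int_0^T\mathcal L\,dt\le A\ell.\tag{4.4}$$

The accumulated loss in turn controls the path length. Since $|\dot\theta|^2=-\dot{\mathcal L}$, Cauchy–Schwarz and integration by parts give, for any $t_0>0$,
$$\ell^2\le\log\Big(1+\frac T{t_0}\Big)\Big(t_0\mathcal L(\theta^0)+\int_0^T\mathcal L\,dt\Big).\tag{4.5}$$
Together, (4.4) and (4.5) bound $\ell$ by $A$ and the final loss by $A^2/T$, up to logarithms. ***The hidden layers need only be able to represent these functions on a ball whose radius grows logarithmically with the training time.***

The features need not stay close to their initial values. This matters for deep networks, where moving $U$ by about $1/\sigma$ already changes the features by order one. We prove representability on a ball of constant radius.

### 4.4 Choosing the initialization

The same argument shows that training cannot make up for a gain that is too small.

**Theorem 4.8.** *Let $\nu$ be uniform on $\mathcal X$, let $\phi$ be admissible, and fix the depth, the lower widths and integers $s,K\ge1$. There is a constant $C_1$ such that, for large $m$ and $1\le\sigma\le m^K$, some $y\in\mathcal S_s$ has the following property. Start from any $\theta^0$ with*
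$$|U^0|\le\log m,\qquad\max_j|v_j^0|\le\sigma\log m,\qquad|a^0|\le2,\tag{4.6}$$
*and let $\eta\le m^{-C_1}$. With probability at least $1-1/m$ over the batches,*
$$\|f_T-y\|_\nu\ge\sigma^{-s}\log^{-s(L+2)-3}m\qquad\text{for all }T\le m^K.$$

Thus (4.2) is sharp up to logarithms. The LeCun, Xavier and Kaiming schemes, and both schemes of [15], satisfy (4.6) with $\sigma=1$ w.h.p. For them, the worst-case error after polynomial time decays at most polylogarithmically in the width. With the gain (4.3), every output variance in $[0,2/m]$ gives the power law of Theorem 4.4.

## 5. Applications to Neural Fields

We record three consequences for sine fields trained as above.

**Image regression.** On a $C^s$ grayscale image, Theorem 4.4 gives a training PSNR of at least $(10s-o(1))\log_{10}P$ dB at every resolution. By Theorem 4.6, an arbitrary image on a square grid of $N$ pixels is fitted exactly with $\widetilde O(N)$ parameters and gain $\widetilde O(\sqrt N)$.

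**Signals on surfaces.** If the inputs lie on a fixed compact submanifold of dimension $d'\geq 1$, then $\mathcal N(\sigma)=O(\sigma^{d'})$. Choosing $\sigma$ accordingly in (4.1) gives the rate $\widetilde O(P^{-s/d'})$.

**Imperfect labels.** For any measurable $y$ with $|y|\le1$, the bound (4.2) holds after adding $\inf_{y^*\in\mathcal S_s}\|y-y^*\|_\nu$ to its right side. This is shown in Sec. D.

## 6. Conclusion

For sine fields of fixed depth with a wide, suitably initialized last hidden layer, gradient descent on all layers attains the best possible exponent relating parameters to accuracy on $C^s$ signals. The gain sets the finest scale that small-step training can fit in polynomial time. A width proportional to the number of cells at that scale suffices, up to logarithms.

## 7. Limitations

The lower layers have fixed width, and the gain sits in the last hidden layer. We do not cover deep networks whose widths all grow, or deep networks with the gain in the first layer. The logarithmic factors are large, and for deep networks we give no rate for the failure probability.

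The learning rate is polynomially small, so mini-batches are treated only when their noise is weak. We do not claim that the exponent $s/(d+1)$ is optimal for sinc, Gaussian or wavelet activations. Errors are measured under $\nu$, so for a finite data set they are training errors.

## References

[1] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.

[3] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.

[4] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.

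[5] S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.

[6] Z. Fu, Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

[7] R. Gentile, G. Welper. Approximation results for gradient descent trained shallow neural networks in 1d. arXiv:2209.08399.

[8] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

[9] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

[10] M. Kohler, A. Krzyżak. Analysis of the rate of convergence of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2210.01443.

[11] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.

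[12] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.

[13] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. Electron. Commun. Probab., 2010.

[14] A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.

[15] H. Saratchandran, S. Ramasinghe, S. Lucey. From activation to initialization: scaling insights for optimizing neural fields. CVPR, 2024.

[16] V. Sitzmann, J. Martel, A. Bergman, D. Lindell, G. Wetzstein. Implicit neural representations with periodic activation functions. NeurIPS, 2020.

[17] G. Welper. Approximation results for gradient descent trained neural networks. arXiv:2309.04860.

[18] T. Yeom, S. Lee, J. Lee. Fast training of sinusoidal neural fields via scaling initialization. arXiv:2410.04779.

[19] J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.

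---

# Supplementary Material

Throughout, $M\ge m$ is a large parameter and $\lambda=\log^2M$. We take $M=m$ except in the proof of Theorem 4.3. All inequalities are claimed for sufficiently large $M$. Note that $e^{-c\lambda}$ is smaller than every fixed power of $1/M$.

For the upper bounds we condition on $U^0$. Constants $c,C>0$ may depend on the fixed quantities and on $U^0$, but the exponents in $M^{O(1)}$ do not depend on $U^0$. The conditional failure probability will tend to zero for almost every $U^0$, and dominated convergence then removes the conditioning.

## A. The training trajectory

Write $\mathcal L_k=\mathcal L(\theta^k)$, $D_k=\nabla\mathcal L(\theta^k)$ and $\delta=M^{-K-1}$.

**Lemma A.1.** *Suppose $|\theta^0|\le M^{K+1}$, $\sup|y|\le M$ and $T\le M^K$. There is $C_1=C_1(K,L)$ such that for $\eta\le M^{-C_1}$, with probability at least $1-1/M$, every $k\le T/\eta$ satisfies*
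$$\Big|\mathcal L_k-\mathcal L_0+\eta\sum_{i<k}|D_i|^2\Big|\le\delta,\qquad\eta|D_k|^2\le\delta,\tag{A.1}$$
$$\eta\sum_{i<k}(a^i-a^0)\cdot\nabla_a\mathcal L(\theta^i)\le\delta,\tag{A.2}$$
$$|\theta^k-\theta^0|\le\eta\sum_{i<k}|D_i|+\delta.\tag{A.3}$$

*Proof.* Let $R_1=\sqrt{T(\mathcal L_0+1)}+1=M^{O(1)}$. Stop at the first $k$ with $|\theta^k-\theta^0|>R_1$. Within distance $R_1+1$ of $\theta^0$, the first two derivatives of every single-sample loss are bounded by $M^{O(1)}$, because $\phi,\phi',\phi''$ are bounded. For large $C_1$, each step before stopping therefore has length at most $1$, and $\eta|D_k|^2\le\delta$ up to the stopping time.

Put $\xi^i=G^i-D_i$, which has conditional mean zero. Up to the stopping time,
$$\mathcal L_{i+1}-\mathcal L_i=-\eta|D_i|^2-\eta D_i\cdot\xi^i+O(\eta^2M^{O(1)}),$$
$$0\le\tfrac12|a^k-a^0|^2=-\eta\sum_{i<k}(a^i-a^0)\cdot G_a^i+\tfrac{\eta^2}2\sum_{i<k}|G_a^i|^2,$$
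$$\theta^k-\theta^0=-\eta\sum_{i<k}D_i-\eta\sum_{i<k}\xi^i,$$
where $G_a^i$ is the $a$-component of $G^i$. The second-order terms sum to at most $\eta TM^{O(1)}$. The terms linear in $\xi^i$ form three stopped martingales with second moments at most $\eta TM^{O(1)}$.

For large $C_1$, Doob's inequality gives (A.1)–(A.3) up to and including the stopping time, with the stated probability. By Cauchy–Schwarz, (A.1) and (A.3) imply $|\theta^k-\theta^0|\le\sqrt{T(\mathcal L_0+\delta)}+\delta\le R_1$. So the process is never stopped. ∎

**Lemma A.2.** *Assume (A.1)–(A.3) for all $k\le T/\eta$. Let $A\ge\delta$ satisfy $A^2\ge\delta(1+4T)$, and put*
$$\Lambda=\log\big(e+T(\mathcal L_0+1)/A^2\big).$$
*Suppose there is a number $\mathcal L_*$ such that, on the ball $|\theta-\theta^0|\le3A\Lambda$,*
$$\mathcal L-\mathcal L_*\le(a-a^0)\cdot\nabla_a\mathcal L+A|\nabla\mathcal L|.\tag{A.4}$$
*Then $\mathcal L_{T/\eta}\le\mathcal L_*+4A^2\Lambda/T$. If also $\mathcal L\ge\mathcal L_*-\delta$ on that ball, then the iterates remain in it up to time $T$.*

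*Proof.* Let $1\le k\le T/\eta$. Suppose that for all $i<k$, the iterate $\theta^i$ lies in the ball and $\mathcal L_i\ge\mathcal L_*-\delta$. Put
$$S=\eta\sum_{i<k}(\mathcal L_i-\mathcal L_*),\qquad\ell=\eta\sum_{i<k}|D_i|.$$
By (A.2) and (A.4), $S\le A\ell+\delta$. For $j<k$, (A.1) gives
$$\eta\sum_{i=j}^{k-1}|D_i|^2\le\mathcal L_j-\mathcal L_{k-1}+3\delta\le\mathcal L_j-\mathcal L_*+4\delta.$$
Multiply by $\eta$ and sum over $j$. With $t_0=A^2/(\mathcal L_0+1)$, (A.1) also gives $t_0\eta\sum_{i<k}|D_i|^2\le A^2$. Hence
$$\eta\sum_{i<k}\big(t_0+(i+1)\eta\big)|D_i|^2\le S+4\delta T+A^2\le A\ell+2A^2.$$

Since $\sum_{i<k}\eta/(t_0+(i+1)\eta)\le\Lambda$, Cauchy–Schwarz yields $\ell^2\le\Lambda(A\ell+2A^2)$. As $\Lambda\ge1$, it follows that $\ell\le2A\Lambda$ and $S\le3A^2\Lambda$. By (A.3), $\theta^k$ lies in the ball. Induction on $k$ proves the last assertion.

For the first assertion, (A.1) gives $\mathcal L_{T/\eta}\le\mathcal L_i+2\delta$ for all $i\le T/\eta$. If some $\mathcal L_i<\mathcal L_*-\delta$, we are done. Otherwise the induction reaches $k=T/\eta$, and averaging over $i$ gives $\mathcal L_{T/\eta}\le\mathcal L_*+S/T+2\delta\le\mathcal L_*+4A^2\Lambda/T$. ∎

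## B. The lower layers

**Lemma B.1.** *Let $n_1,\dots,n_{L-2}\ge2d+1$. For almost every $U^0$ there is $R_0\in(0,1]$ with the following property. For each $|U-U^0|\le R_0$ there is a smooth map $\Pi_U:\mathbb R^q\to\mathbb R^d$ with $\Pi_U(h_U(x))=x$ on $\mathcal X$. These maps are constant outside a common compact set, and their derivatives of each order are bounded uniformly in $U$.*

*Proof.* We first show by induction that $F_l$ is almost surely an injective immersion of $\mathbb R^d$ for $l\le L-2$. This is clear for $l=0$. Suppose it holds for $F=F_{l-1}$. For a neuron $u=(w,b)$, let $E(z,u)$ be either of
$$\phi(w\cdot F(x)+b)-\phi(w\cdot F(x')+b),\qquad\phi'(w\cdot F(x)+b)\;w\cdot DF(x)\xi.$$
Here $z=(x,x')$ with $x\ne x'$, or $z=(x,\xi)$ with $\xi\ne0$. In both cases $z$ ranges over an open subset of $\mathbb R^{2d}$, and $E(z,\cdot)$ is analytic and not identically zero.

At every zero of $E$ there is therefore a multi-index $\alpha$ with $\partial_u^\alpha E=0$ and $\nabla_u\partial_u^\alpha E\ne0$. So the set
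$$\{(z,u_1,\dots,u_{n_l}):E(z,u_j)=0\text{ for all }j\}$$
lies in countably many submanifolds of codimension $n_l>2d$. Its projection onto $(u_1,\dots,u_{n_l})$ is null. This completes the induction.

Thus $h_{U^0}$ embeds $(-3,3)^d$, and there is a compactly supported smooth $\Pi$ with $\Pi\circ h_{U^0}=\mathrm{id}$ on $[-2,2]^d$. Take a smooth cutoff $\chi$ supported in $(-2,2)^d$ and equal to $1$ on $\mathcal X$. Set $\Psi_U=\mathrm{id}+\chi\,(\Pi\circ h_U-\mathrm{id})$. For small $R_0$ we have $\|D\Psi_U-I\|\le\frac12$, so $\Psi_U$ is a diffeomorphism whose inverse has uniformly bounded derivatives. Put $\Pi_U=\Psi_U^{-1}\circ\Pi$. ∎

## C. Representing the signal throughout a ball

In this section $|U-U^0|\le R_0$ and $\lambda\le\sigma\le M^K$. Put
$$n=\sigma^\kappa\mathcal N(\sigma),\quad B=\lambda^{q+2}\sqrt n,\quad\gamma=\sigma/\lambda\ge1,\quad\rho=\sqrt{24\log\lambda},\quad\iota=M^{-K-2}.$$
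We assume $m\ge\lambda^{27}B^2$, which for $M=m$ is the width condition in (4.1).

For $r\in L^2(\nu)$, define
$$g(v)=\big\langle r,\phi(v\cdot h_U)\big\rangle_\nu=\iint r(x)\,e^{iv\cdot\tau h_U(x)}\,d\mu(\tau)\,d\nu(x).$$
Then $|g|\le C\|r\|_\nu$, and $g(v_1),\dots,g(v_m)$ are coordinates of $\Phi_\theta^*r$. Introduce the weight $p(v)=\exp(-(|v|-\rho\sigma)_+/\gamma)$, which satisfies
$$p(v)\le e^{|\xi|/\gamma}p(v+\xi).\tag{C.1}$$
Define a Hilbert norm on $L^2(\nu)$ by
$$\|r\|_U^2=\sigma^{-q}\int_{\mathbb R^q}p(v)^2g(v)^2\,dv+\iota^2\|r\|_\nu^2.$$
We call $y$ *$\epsilon$-resolved* if, for all $r$ and all $|U-U^0|\le R_0$,
$$|\langle r,y\rangle_\nu|\le\lambda B\|r\|_U+\epsilon\|r\|_\nu.$$

**Lemma C.1.** *For all $r$ and $v$,*
$$p(v)\big(|g(v)|+|\nabla g(v)|\big)\le B\|r\|_U.\tag{C.2}$$
*Moreover:*

1. *Every $y\in\mathcal S_s$ is $C\gamma^{-s}$-resolved.*
2. *In the setting of Theorem 4.3, $y$ is $0$-resolved.*
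3. *In the setting of Theorem 4.6, every $y$ with $\|y\|_\nu\le1$ is $0$-resolved.*

*Proof.* Let $H$ be the function on $\mathbb R^q$ with Fourier transform
$$\widehat H(\xi)=e^{-|\xi|^2}\sum_{l=0}^s\frac{|\xi|^{2l}}{l!},$$
taking $s=1$ if no $s$ is given. It is a polynomial times a Gaussian, it has integral $1$, and its moments of orders $1,\dots,s$ vanish. Put $H_\gamma(\zeta)=\gamma^qH(\gamma\zeta)$ and
$$I(Z,v)=\iint r(x)\,e^{iv\cdot\tau h_U(x)}\,(Z*H_\gamma)(\tau h_U(x))\,d\mu(\tau)\,d\nu(x).$$
For $Z\in L^2(\mathbb R^q)$, Fourier inversion gives
$$I(Z,v)=(2\pi)^{-q}\int\widehat Z(\xi)\,\widehat H(\xi/\gamma)\,g(v+\xi)\,d\xi.$$
The function $e^{|\xi|}\widehat H(\xi)$ is bounded. By (C.1), Cauchy–Schwarz and Plancherel,
$$p(v)|I(Z,v)|\le C\sigma^{q/2}\|Z\|_{L^2}\|r\|_U.\tag{C.3}$$

Next we localize $Z$. Let
$$\mathcal C=\{\tau h_U(x):x\in\operatorname{supp}\nu,\ \tau\in\operatorname{supp}\mu,\ |\tau|\le\lambda\},$$
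and let $\mathcal T$ be its neighborhood of radius $\sqrt\lambda/\gamma=\lambda^{3/2}/\sigma$. Covering the ranges of $x$ and $\tau$ at scale $1/\sigma$ covers $\mathcal C$ by $C\lambda n$ balls of radius $C\lambda/\sigma$. Since $q\ge2$,
$$\sigma^{q/2}\operatorname{vol}(\mathcal T)^{1/2}\le C\lambda^q\sqrt n.$$

Suppose $|Z(\zeta)|\le C(1+|\zeta|)$. Then $|Z|\le C\lambda$ on $\mathcal T$. The function $(Z1_{\mathcal T^c})*H_\gamma$ is $O(e^{-c\lambda})$ on $\mathcal C$, by the Gaussian decay of $H$, and is $O(1+|\zeta|)$ everywhere. Also $\int_{|\tau|>\lambda}(1+|\tau|)\,d|\mu|\le Ce^{-c\lambda}$. Applying (C.3) to $Z1_{\mathcal T}$ therefore gives
$$p(v)|I(Z,v)|\le C\lambda^{q+1}\sqrt n\,\|r\|_U+Ce^{-c\lambda}\|r\|_\nu\le C\lambda^{-1}B\|r\|_U.\tag{C.4}$$
Convolution with $H_\gamma$ fixes $Z=1$ and $Z=i\zeta_l$. For these, $I(Z,v)$ equals $g(v)$ and $\partial_lg(v)$ respectively. This proves (C.2).

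*Part 1.* As $\phi$ is nonconstant, there is a complex-valued $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\psi\,d\mu=1$. Put
$$Z(\zeta)=\psi(\zeta_q)\,y\big(\Pi_U(\zeta/\zeta_q)\big).$$
Lemma B.1 gives $\|Z\|_{C^s}\le C$, so Taylor's theorem gives $\|Z*H_\gamma-Z\|_\infty\le C\gamma^{-s}$. The last coordinate of $h_U$ is $1$, so $Z(\tau h_U(x))=\psi(\tau)y(x)$. Hence
$$|I(Z,0)-\langle r,y\rangle_\nu|\le C\gamma^{-s}\|r\|_\nu.$$
Now apply (C.4) at $v=0$, where $p=1$.

*Part 2.* Since $y$ is real, $y(x)=\int\sin(\xi\cdot x+b(\xi))\,d|\varsigma|(\xi)$ for phases $b(\xi)\in[0,2\pi]$. Thus $\langle r,y\rangle_\nu=\int g(v_\xi)\,d|\varsigma|$ with $v_\xi=(\xi,b(\xi))/\omega$. For $|\xi|\le\lambda$ we have $p(v_\xi)=1$, so (C.2) applies. The remaining frequencies have mass $O(e^{-c\lambda})$. Hence $|\langle r,y\rangle_\nu|\le CB\|r\|_U$.

*Part 3.* Here $n=N$ and $\operatorname{supp}\mu=\{\pm\omega\}$. The separation hypothesis forces $\sigma\ge c\lambda^2$. Since $\Pi_U$ is Lipschitz and the last coordinate of $h_U$ is $1$, the $2N$ points $\pm\omega h_U(x_i)$ are at mutual distance at least $c\lambda^2/\sigma$.

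Let $Z=y_i/\mu(\{\omega\})$ on the ball of radius $\lambda^{3/2}/\sigma$ about $\omega h_U(x_i)$, and $Z=0$ elsewhere. Then $Z$ is constant on the ball of that radius about each of the $2N$ points. So $Z*H_\gamma=Z+O(\sqrt Ne^{-c\lambda})$ at those points, and
$$|I(Z,0)-\langle r,y\rangle_\nu|\le\iota\|r\|_\nu.$$
Since $\sum_iy_i^2\le N$, we have $\sigma^{q/2}\|Z\|_{L^2}\le C\lambda^q\sqrt N$. Now apply (C.3). ∎

We use the following dimension-free form of Rudelson's inequality, due to Oliveira [13, Lemma 1]. Let $\psi_1,\dots,\psi_m$ be i.i.d. vectors with $\|\psi_1\|\le B$ and $\|\mathbb E\,\psi_1\otimes\psi_1\|\le1$. For $0<t\le1$ and an absolute constant $c>0$,
$$\Pr\Big(\Big\|\frac1m\sum_j\psi_j\otimes\psi_j-\mathbb E\,\psi_1\otimes\psi_1\Big\|>t\Big)\le4m^2e^{-cmt^2/B^2}.\tag{C.5}$$
It extends to separable Hilbert spaces by finite-dimensional projection.

**Proposition C.2.** *With probability tending to $1$, we have $|\theta^0|\le M^{K+1}$, and the following hold for all $|\theta-\theta^0|\le R_0$, all $r$, all $\epsilon\ge0$ and all $\epsilon$-resolved $y$:*
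$$|\langle r,y\rangle_\nu|\le\lambda^{-2}|\Phi_\theta^*r|+(\epsilon+M^{-K})\|r\|_\nu,\tag{C.6}$$
$$|\langle r,\Phi_\theta a^0\rangle_\nu|\le2\lambda^{-2}|\Phi_\theta^*r|+M^{-K}\|r\|_\nu.\tag{C.7}$$

*Proof.* Let $J=\{j:|v_j^0|\le\rho\sigma\}$. We have $\Pr(j\notin J)\le2^{q/2}e^{-\rho^2/4}=C\lambda^{-6}$. By Markov's inequality and Gaussian tail bounds, with probability tending to $1$,
$$\sum_{j\notin J}(a_j^0)^2\le\lambda^{-4},\qquad|a^0|\le2,\qquad\max_j|v_j^0|\le\sigma\log M.\tag{C.8}$$
These bounds imply $|\theta^0|\le M^{K+1}$. In Steps 1–3 we fix $U$.

*Step 1: the initial neurons.* Let $\psi_j$ represent the functional $r\mapsto p(v_j^0)g(v_j^0)$ in the inner product of $\|\cdot\|_U$. By (C.2), $\|\psi_j\|_U\le B$. The density of $v_j^0$ is at most $\sigma^{-q}$, so $\|\mathbb E\,\psi_j\otimes\psi_j\|\le1$.

On the ball $|v|\le(\rho+1)\sigma$, that density is at least $\lambda^{-13}\sigma^{-q}$. The integral of $\sigma^{-q}p^2$ outside this ball is at most $e^{-\lambda}$. Therefore
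$$\mathbb E\big[p(v_j^0)^2g(v_j^0)^2\big]\ge\lambda^{-13}\big(\|r\|_U^2-2\iota^2\|r\|_\nu^2\big).$$
Apply (C.5) with $t=\lambda^{-13}/2$, and use $m\ge\lambda^{27}B^2$. Except with probability $e^{-c\lambda}$, every $r$ satisfies
$$B\|r\|_U\le\sqrt2\,\lambda^{-7}\Big(\sum_jp(v_j^0)^2g(v_j^0)^2\Big)^{1/2}+2B\iota\|r\|_\nu.\tag{C.9}$$

*Step 2: moving the neurons.* Let $|V-V^0|\le1$. By (C.1) and (C.2) along the segment from $v_j^0$ to $v_j$,
$$p(v_j^0)\,|g(v_j)-g(v_j^0)|\le3B\,|v_j-v_j^0|\,\|r\|_U.\tag{C.10}$$
As $p\le1$, the square root of the sum in (C.9) is at most $|\Phi_\theta^*r|+3B\|r\|_U$. Absorbing the second term into the left side gives
$$B\|r\|_U\le3\lambda^{-7}|\Phi_\theta^*r|+4B\iota\|r\|_\nu.$$
Since $\lambda B\le\sqrt M$, it follows that
$$2\lambda B\|r\|_U\le\lambda^{-2}|\Phi_\theta^*r|+M^{-K-1}\|r\|_\nu.\tag{C.11}$$
This gives (C.6) for the fixed $U$, with $M^{-K-1}$ in place of $M^{-K}$.

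*Step 3: the initial output weights.* Given $V^0$, the vector $\sum_{j\in J}a_j^0\psi_j$ is a centered Gaussian with second moment at most $2B^2$. Its norm is at most $\lambda B$, except with probability $2e^{-\lambda^2/8}$. Since $p(v_j^0)=1$ for $j\in J$, (C.8) and (C.10) give
$$\Big|\sum_{j\in J}a_j^0g(v_j)\Big|\le(\lambda B+6B)\|r\|_U\le2\lambda B\|r\|_U.$$
By (C.8), the sum over $j\notin J$ is at most $\lambda^{-2}|\Phi_\theta^*r|$. With (C.11), this gives (C.7) for the fixed $U$, again with $M^{-K-1}$.

*Step 4: moving the lower layers.* The dimension of $U$ is fixed, so the ball $|U-U^0|\le R_0$ has an $M^{-2K-2}$-net of size $M^{O(1)}$. By a union bound, Steps 1–3 hold at every point of the net.

The map $U\mapsto\Phi_\theta$ is Lipschitz in operator norm, with constant $C\sqrt m\max_j|v_j|\le M^{K+1}$. Passing from $U$ to the nearest net point therefore costs at most $3M^{-K-1}\|r\|_\nu$ in each inequality. This proves (C.6) and (C.7). ∎

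## D. Proofs of the upper bounds

Work on the events of Lemma A.1 and Proposition C.2. Let $y$ be $\epsilon$-resolved, and put $\epsilon'=\epsilon+2M^{-K}$. For $|\theta-\theta^0|\le R_0$ and $r=f_\theta-y$,
$$\begin{aligned}(a-a^0)\cdot\nabla_a\mathcal L&=\|r\|_\nu^2+\langle r,y-\Phi_\theta a^0\rangle_\nu\\&\ge\|r\|_\nu^2-3\lambda^{-2}|\nabla\mathcal L|-\epsilon'\|r\|_\nu.\end{aligned}\tag{D.1}$$
Since $\epsilon'\|r\|_\nu\le\mathcal L+\epsilon'^2/2$, condition (A.4) holds with $A=3\lambda^{-2}$ and $\mathcal L_*=\epsilon'^2/2$.

The other hypotheses of Lemma A.2 also hold. We have $\delta(1+4T)\le5/M\le A^2$, and $\Lambda=O(\log M)$ gives $3A\Lambda=o(1)\le R_0$. The lemma yields
$$\|f_T-y\|_\nu\le\epsilon+2M^{-K}+(\lambda T)^{-1/2}.\tag{D.2}$$

**Proof of Theorems 4.2 and 4.4.** Take $M=m$. By Lemma C.1(1), we may take $\epsilon=C\sigma^{-s}\log^{2s}m$. Since $\sigma^{2s}\le T\le m^K$, (D.2) implies (4.2). The gain (4.3) satisfies (4.1) for large $m$, because $\mathcal N(\sigma)=O(\sigma^d)$. ∎

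If $y^*$ is $\epsilon$-resolved, then $y$ is $(\epsilon+\|y-y^*\|_\nu)$-resolved by Cauchy–Schwarz. So (D.2) also proves the claim about imperfect labels in Sec. 5.

**Proof of Theorem 4.3.** Take $M=1/\varepsilon$ and $K=3$, so that $\sigma=\lambda$ and $n=O(\lambda^d)$. For large $C_1$ we have $m\ge\lambda^{27}B^2$. By Lemma C.1(2), we may take $\epsilon=0$. Then (D.2) bounds the error by $2\varepsilon^3+\varepsilon/\sqrt\lambda\le\varepsilon$. ∎

**Proof of Theorem 4.6.** Take $M=m$. W.h.p. $|\theta^0|\le m^{K+1}$. Choose $\beta=m^{O(1)}$ to bound $|\nabla_\theta f_\theta(x)|^2$ and $\|\nabla^2\mathcal L\|$ within distance $2$ of $\theta^0$. We then use the results above with a larger $K$, so that some time $T\ge\beta m$ is allowed.

By Lemma C.1(3), we may take the supremum of (C.6) over $\|y\|_\nu\le1$. On the ball $|\theta-\theta^0|\le R_0$, this gives
$$\|r\|_\nu\le2\lambda^{-2}|\Phi_\theta^*r|\qquad\text{for all }r.\tag{D.3}$$
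By (D.1) and (D.3), condition (A.4) holds with $A=4\lambda^{-2}$ and $\mathcal L_*=0$. Both conclusions of Lemma A.2 apply. At time $T$, the iterate is within $o(1)$ of $\theta^0$ and its loss is at most $1/T$.

Consider the later steps until the first exit from the ball of radius $R_0$. There (D.3) gives $|D_k|^2\ge2\mathcal L_k$, and Jensen's inequality gives $\mathbb E[|G^k|^2\mid\theta^k]\le2\beta\mathcal L_k$. For large $C_1$, each step has length at most $1$ and $\eta\beta^2\le1$. Taylor's theorem then gives
$$\mathbb E[\mathcal L_{k+1}\mid\theta^k]\le(1-2\eta+\eta^2\beta^2)\mathcal L_k\le(1-\eta)\mathcal L_k.\tag{D.4}$$
The expected total length of these steps is at most
$$\eta\sqrt{2\beta/T}\sum_{j\ge0}(1-\eta)^{j/2}\le2\sqrt{2\beta/T}=o(1).$$
By Markov's inequality, w.h.p. the iterates never exit and their path has finite length, so they converge. By (D.4), the sum of $(1-\eta/2)^{-k}\mathcal L_k$ over the steps before exit has finite expectation. Hence the loss decays geometrically, almost surely on the event of no exit. ∎

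## E. Proof of Theorem 4.8

Take $M=m$, and let $T$ be the largest multiple of $\eta$ not exceeding $m^K$. By (4.6), Lemma A.1 applies. For every signal $y$ and every $\theta$,
$$(a-a^0)\cdot\nabla_a\mathcal L+2|\nabla\mathcal L|\ge a\cdot\nabla_a\mathcal L=\|f_\theta\|_\nu^2-\langle f_\theta,y\rangle_\nu\ge\mathcal L-\tfrac12\|y\|_\nu^2.$$
So (A.4) holds with $A=2$ and $\mathcal L_*=\frac12\|y\|_\nu^2$. Let $\mathcal B$ be the ball of Lemma A.2, which has radius $O(\log m)$. We construct a signal that is almost orthogonal to every network in $\mathcal B$.

On the strip $|\operatorname{Im}z|\le c_0/2$, the activation is holomorphic and bounded, and $|\operatorname{Im}\phi(z)|\le C|\operatorname{Im}z|$. For $\theta\in\mathcal B$, each lower layer multiplies imaginary parts by at most $C\log m$. The last hidden layer multiplies them by at most $C\sigma\log m$. Hence $f_\theta$ is holomorphic in $x_1$ on the strip of half-width
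$$\varrho=(\sigma\log^Lm)^{-1},$$
and there $|f_\theta|\le C\sqrt m\,|a|\le m$.

Put $Q=\lceil2/\varrho\rceil$, $l=\lceil\log^2m\rceil$ and $\Delta=1/(Q(l+1))$. Fix $x_2,\dots,x_d$. By Cauchy's estimates, on each interval $[j/Q,(j+1)/Q]$ the function $f_\theta$ is within $2m2^{-l}$ of a polynomial in $x_1$ of degree less than $l$.

Fix a nonzero smooth $\chi$ supported in $(0,1)$ whose derivatives of orders $0,\dots,s$ are bounded by $1$. Define
$$y(x)=\Delta^s\sum_{j=0}^{Q-1}\sum_{i=0}^l(-1)^i\,2^{-l}\binom li\,\chi\Big(\frac{x_1}\Delta-j(l+1)-i\Big).$$
The bumps have disjoint supports, so $y\in\mathcal S_s$ and
$$\|y\|_\nu\ge\int|y|\,d\nu\ge\frac{c\Delta^s}{l+1}\ge c\,\sigma^{-s}\log^{-s(L+2)-2}m.$$

An $l$-th finite difference annihilates polynomials of degree less than $l$, so $y$ is orthogonal to them on each of the intervals above. Therefore
$$|\langle f_\theta,y\rangle_\nu|\le2m2^{-l}\qquad\text{for all }\theta\in\mathcal B.$$
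This is smaller than every fixed power of $1/m$. In particular $\mathcal L\ge\mathcal L_*-\delta$ on $\mathcal B$, and Lemma A.2 keeps the iterates in $\mathcal B$ up to time $T$. Each of them satisfies
$$\|f_\theta-y\|_\nu^2\ge\|y\|_\nu^2-4m2^{-l}\ge\tfrac14\|y\|_\nu^2,$$
which gives the stated bound for large $m$. ∎
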